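# Dependent Errors, Latent Variables, and Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependence among the errors of a structural equation model is commonly read as shorthand for unmeasured common causes. This paper determines which common causes that reading requires. Let $B$ be a graph such that sets of errors with no edge between them are independent, and fix the sets of errors that independent latent variables may influence. The latent variables generate every such error distribution if and only if these sets cover the branches of an elimination forest of $B$. Otherwise there are error distributions, with large finite ranges, whose total variation distance from everything the latent variables generate is arbitrarily near 1. Hence the number of errors that one latent variable must be allowed to influence is exactly the tree-depth of $B$. For covariance matrices of vector-valued variables in linear models, it is the tree-width plus one. For arbitrary graphs, with or without feedback, a necessary and sufficient condition follows for all distributions of a non-linear model with dependent errors to be weak limits of those of a given latent variable model. The known separation criteria for linear and for well-posed non-linear feedback models are shown to remain valid with dependent errors.

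## 1. INTRODUCTION

A structural equation model (SEM) can represent confounding in two ways. It can let certain errors be dependent, or it can keep the errors independent and add latent variables. Spirtes (1995) passed from the first to the second by giving each pair of correlated errors a latent parent, and so obtained the vanishing partial correlations of linear feedback models. The first question left open in that paper is how far this correspondence extends to conditional independence. Behind it lies a larger question: if all that is known about some errors is which sets of them are independent, what common causes must be admitted in order to explain them?

For conditional independence, the correspondence is known for Gaussian models (Spirtes et al., 1998; Koster, 1999) and for acyclic models (Koster, 2002; Richardson, 2003; Zhao, 2025). For whole distributions it can fail. Latent variables on the cliques of the error graph produce all covariance matrices only when that graph is chordal (Agler et al., 1988; Drton and Yu, 2010). In the non-linear case, Fritz (2012) showed that latent variables on the edges suffice only for unions of stars. His counterexamples on the four-vertex path and cycle also apply to latent variables on cliques. Evans (2016) and Zhao (2025) discuss the consequences for causal models. Related gaps separate one-dependent processes from block factors (Aaronson et al., 1989; Holroyd and Liggett, 2016), and two versions of the Lovász local lemma (He et al., 2017). Steudel and Ay (2015) give an entropic condition under which a distribution forces a common ancestor of many variables.

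These results show that particular latent structures fail. To my knowledge, the latent structures that succeed have not been characterized. The main result, Theorem 4, characterizes them for every error graph, and shows that a structure which fails at all fails almost completely on some distribution. For example, $n$ errors whose graph is a path can require a common cause of $\lceil\log_2(n+1)\rceil$ of them. Errors whose graph has degree three can require a common cause of a fixed fraction of them. Neither feedback nor non-linearity in the latent model lowers these bounds.

Theorem 5 extends the characterization, up to weak limits, to arbitrary path diagrams and arbitrary latent variable graphs, both possibly cyclic. Theorem 6 says exactly when the usual latent variables, one for each maximal clique, reproduce all interventions in well-posed models. The lower bounds in Theorems 4 and 5 use finite ranges that grow with the graph and with the accuracy required.

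Section 2 gives definitions and three lemmas. Section 3 treats linear models, Section 4 treats non-linear models, and Section 5 lists open questions.

## 2. GRAPHS AND MODELS

Let $V$ be a finite set indexing the observed variables. All spaces are standard Borel and all functions are measurable. Every vertex of a directed graph is its own ancestor and its own descendant.

A **path diagram** $G$ consists of a directed graph on $V$, possibly cyclic, and an undirected **error graph** $B$ on $V$. Write $\mathrm{De}(T)$ for the set of descendants in $G$ of members of $T$. A random vector $(\varepsilon_v)_{v\in V}$ is **$B$-dependent** if $\varepsilon_A$ is independent of $\varepsilon_C$ whenever $A$ and $C$ are disjoint and no edge of $B$ joins them.

An **SEM on $G$** has $B$-dependent errors and real variables satisfying, almost surely,

$$X_v=f_v(X_{\mathrm{pa}(v)},\varepsilon_v).$$

As in Spirtes (1995), each $X_v$ must be a function of the errors of its ancestors. I do not assume densities, or that errors can be recovered from the variables. Let $\mathcal D(G)$ be the set of distributions of $X$ in SEMs on $G$.

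An SEM is **linear** if $X=\Lambda X+\varepsilon$ with $I-\Lambda$ invertible. It is **well-posed** if every subset of the equations has exactly one solution for its own variables, whatever the values of the errors and the other variables. Up to null sets, these are the simple models of Bongers et al. (2021).

A **latent variable graph** $H$ is a finite directed graph, possibly cyclic, whose vertices include $V$. SEMs on $H$ have jointly independent errors, and their latent variables may take values in any space. Let $\mathcal L(H)$ be the set of their marginals over $V$. The **reach** $R_h$ of a vertex $h$ of $H$ is the set of its descendants in $V$.

The **clique graph** $\hat G$ is the directed part of $G$ together with one latent parent for each maximal clique of $B$, including isolated vertices. Absorbing the latent parents of each variable into its error shows that $\mathcal L(\hat G)\subseteq\mathcal D(G)$.

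Disjoint sets $A$ and $C$ are **d-separated** by $Z$ if $Z$ separates them in the moral graph of the ancestors of $A\cup C\cup Z$. The moral graph joins vertices that are adjacent or have a common child. The **collapsed graph** (Spirtes, 1995) replaces each strongly connected component by a complete acyclic graph, and makes each outside parent of one member a parent of all members.

**Lemma 1:** Let $A,C,Z\subseteq V$, and let $Z$ d-separate $A$ and $C$ in $K$, where $K$ is $\hat G$ or its collapsed graph. The set $U$ of observed ancestors of $A\cup C\cup Z$ in $K$ has partitions $U=A'\cup Z\cup C'$ and $U=U_1\cup U_2$ such that:

1. $A\subseteq A'\subseteq U_1$ and $C\subseteq C'\subseteq U_2$;
2. no member of $U_1$ has a parent in $C'$, and no member of $U_2$ has a parent in $A'$;
3. no member of $U_1$ shares a latent parent with a member of $U_2$.

*Proof.* Delete $Z$ from the moral graph. Call the union of the components meeting $A$ the first side, and the rest the second side. Let $A'$ and $C'$ be their observed parts. Each $v\in U$ has latent parents, and they are pairwise joined, so they lie on one side. Put $v$ in $U_1$ or $U_2$ accordingly. Since $v$ and its observed parents are joined to those latent parents, none of them lies on the opposite side. ∎

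A **source family** is a finite list $\mathcal S=(S_1,\dots,S_N)$ of subsets of $V$. It **generates** the distributions of the vectors

$$X_v=g_v(\xi_i: v\in S_i),\qquad \xi_1,\dots,\xi_N\text{ independent}.$$

A variable in no $S_i$ is constant. Applying a function to each coordinate of a generated vector gives another generated vector.

The **overlap** of a finitely supported distribution $\mu$ with a distribution $\nu$ is

$$\mathrm{ov}(\mu,\nu)=\sum_x\min\{\mu(x),\nu(x)\},$$

which is one minus their total variation distance. For $\mu$ on a finite product set, $\mathrm{ov}(\mu,\mathcal S)$ is the supremum over the distributions $\nu$ on that set generated by $\mathcal S$.

One construction is used twice. Given a directed graph and errors with finite ranges, the **relay model** lets each vertex $v$ hold a list with one entry for each ancestor $a$. The entry for $v$ is its own error. The entry for $a\ne v$ is copied from a fixed parent of $v$ on a shortest path from $a$ to $v$. Lists are coded as real numbers by any injection and decoded by any left inverse. Induction on the distance from $a$ shows that the model is well-posed, and that in its solution every entry for $a$ equals $\varepsilon_a$.

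**Lemma 2:** (a) Every member of $\mathcal L(H)$ is generated by the reaches of $H$.

(b) Every distribution on $\mathbb R^V$ generated by the reaches of $H$ is a weak limit of marginals of well-posed SEMs on $H$.

(c) If $\mu$ is a distribution on a finite product of sets of integers, and $\nu$ is a weak limit of distributions on $\mathbb R^V$ generated by $\mathcal S$, then $\mathrm{ov}(\mu,\nu)\le\mathrm{ov}(\mu,\mathcal S)$.

*Proof.* (a) Each variable is a function of the errors of its ancestors.

(b) We may take the $\xi_h$ uniform on $[0,1]$. Each $g_v$ is a limit in probability of functions of finitely many binary digits of its arguments, so it suffices to treat $\xi_h$ with finite ranges. Use the relay model on $H$ with errors $\xi_h$. At an observed vertex $v$, choose the code of each list within $\delta$ of the value of $g_v$ on that list. Let $\delta$ tend to 0.

(c) Let generated distributions $\nu_k$ converge weakly to $\nu$, and let $Q_x$ be the open unit cube centered at $x$. Rounding each coordinate into the range of $\mu$ gives $\sum_x\min\{\mu(x),\nu_k(Q_x)\}\le\mathrm{ov}(\mu,\mathcal S)$. Also $\nu(x)\le\nu(Q_x)\le\liminf_k\nu_k(Q_x)$. ∎

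Part (b) hides information in the low digits of a variable, as Shah and Peters (2020) do. The next lemma adapts the repeated Cauchy–Schwarz argument of Babai, Nisan and Szegedy (1992).

Suppose $X=X(\xi)$ is generated by $(S_1,\dots,S_N)$, and let $\xi'$ be an independent copy of $\xi$. For $T\subseteq V$, let $X[T]$ be the value of $X$ computed from $\xi_i$ when $T\subseteq S_i$, and from $\xi_i'$ otherwise. Thus $X[\emptyset]=X$.

**Lemma 3:** (a) For all $v$ and $T$, $X_v[T]=X_v[T\cup\{v\}]$. Given $\xi'$, this is a function of those $\xi_i$ with $T\cup\{v\}\subseteq S_i$.

(b) Let $X$ have distribution $\nu$ on a finite product set, and let $\mu$ be a distribution on the same set. There is a random variable $W\in[0,1]$ such that:

1. $\mathbb E W\ge\mathrm{ov}(\mu,\nu)^{2^N}$;
2. if $W>0$, then every $X[T]$ is in the support of $\mu$;
3. if $\phi(X)$ would have distribution $\lambda$ under $\mu$, and the distribution of $Y=Y(\xi,\xi')$ given $\xi'$ is always generated by a family $\mathcal T$, then $\mathbb E[W\,1\{\phi(X)=Y\}]\le\mathrm{ov}(\lambda,\mathcal T)$.

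*Proof.* (a) $X_v$ uses only sources with $v\in S_i$. For these, $T\subseteq S_i$ if and only if $T\cup\{v\}\subseteq S_i$.

(b) Let $w(\xi)=\min\{1,\mu(X)/\nu(X)\}$, with $w=0$ where $\nu(X)=0$. Then $\mathbb Ew=\mathrm{ov}(\mu,\nu)$, and $\mathbb E[w\,1\{X=x\}]\le\mu(x)$ for every $x$. For a set $J$ of indices, let $\xi^J$ be $\xi$ with $\xi_i$ replaced by $\xi_i'$ for $i\in J$. Put

$$W_k=\prod_{J\subseteq\{1,\dots,k\}}w(\xi^J),\qquad W=W_N .$$

$W_k$ is the product of $W_{k-1}$ and the same expression with $\xi_k'$ in place of $\xi_k$. Given all variables other than $\xi_k$ and $\xi'_k$, these factors are independent and identically distributed. Hence $\mathbb EW_k\ge(\mathbb EW_{k-1})^2$, which proves (1). Every $X[T]$ has the form $X(\xi^J)$, which proves (2).

For (3), note that $W\le w(\xi)$. For each value $y$,

$$\mathbb E\big[w(\xi)\,1\{\phi(X)=Y=y\}\,\big|\,\xi'\big]\le\min\{\lambda(y),\,P(Y=y\mid\xi')\}.$$

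Sum over $y$ and average over $\xi'$. ∎

## 3. LINEAR STRUCTURAL EQUATION MODELS

In linear models the correspondence holds for conditional independence without normality, densities or moments.

**Theorem 1:** Let $A,C,Z\subseteq V$ be disjoint. Then $X_A$ is independent of $X_C$ given $X_Z$ in every linear SEM on $G$, cyclic or acyclic, if and only if $Z$ d-separates $A$ and $C$ in $\hat G$.

*Proof.* A linear SEM on $\hat G$ yields a linear SEM on $G$. So necessity follows from Theorem 2 of Spirtes (1995), which states that without d-separation some linear SEM with independent errors violates the independence.

For sufficiency I use an elementary fact:

(∗) If $\eta_1$ and $\eta_2$ are independent given $Y$, and $Y'$ is a function of $Y$ and one of the $\eta_i$, then they are independent given $(Y,Y')$.

Apply Lemma 1 to $\hat G$ and put $\eta_i=\varepsilon_{U_i}$. By part (3), no edge of $B$ joins $U_1$ to $U_2$, so $\eta_1$ and $\eta_2$ are independent. Since $U$ is ancestral, the restriction $M$ of $I-\Lambda$ to $U$ is invertible. By parts (1) and (2), the equations $MX_U=\varepsilon_U$ have the form

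$$\eta_1=M_1X_{A'}+N_1X_Z,\qquad \eta_2=M_2X_{C'}+N_2X_Z .$$

Thus $M$ maps the subspace $\{x_Z=0\}$ onto $\operatorname{im}M_1\oplus\operatorname{im}M_2$. It follows that $X_Z$ is an invertible linear function of the pair

$$(\eta_1\bmod\operatorname{im}M_1,\ \ \eta_2\bmod\operatorname{im}M_2).$$

Two applications of (∗) show that $\eta_1$ and $\eta_2$ are independent given $X_Z$. Finally, $M_1$ and $M_2$ are injective. So $X_{A'}$ is a function of $(\eta_1,X_Z)$, and $X_{C'}$ is a function of $(\eta_2,X_Z)$. ∎

Reproducing the covariance matrix of the errors takes more. The **tree-width** $\mathrm{tw}(B)$ is the least $k$ such that $B$ has a chordal supergraph whose cliques have at most $k+1$ vertices. A **bramble** is a collection of nonempty connected vertex sets, any two of which intersect or are joined by an edge. Seymour and Thomas (1993) proved that $B$ has a bramble for which every set meeting all its members has at least $\mathrm{tw}(B)+1$ vertices.

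In the next theorem the variables may be vectors. A positive definite matrix **fits** $B$ if its blocks vanish at distinct non-adjacent vertices. The proof splits a covariance matrix by source, as in Kela et al. (2020).

**Theorem 2:** Consider linear SEMs on latent variable graphs, cyclic or acyclic, with independent errors of finite variance.

(a) Every matrix that fits $B$ is the covariance matrix over $V$ of such an SEM in which every reach has at most $\mathrm{tw}(B)+1$ members.

(b) For suitable dimensions of the variables, some matrix that fits $B$ requires a reach with at least $\mathrm{tw}(B)+1$ members.

(c) If $B$ has a complete minor on $m$ vertices, some matrix for scalar variables fits $B$ and requires a reach with at least $m$ members.

*Proof.* (a) This is sparse Cholesky factorization. In a chordal supergraph attaining the tree-width, choose a vertex $v$ whose neighbors form a clique. Subtract $\Omega_{\cdot v}\Omega_{vv}^{-1}\Omega_{v\cdot}$ from the given matrix $\Omega$. The term subtracted is positive semidefinite and supported on $v$ and its neighbors. What remains is positive definite on $V\setminus\{v\}$ and fits the remaining chordal graph. Repeat, and realize each term by an independent Gaussian latent vector.

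(b) Let $\beta_1,\dots,\beta_m$ be any bramble. I construct a matrix that forces some reach to meet every $\beta_j$; the theorem of Seymour and Thomas then gives (b). Give $X_v$ a coordinate $X_{vj}$ for each $j$ with $v\in\beta_j$. Vertices in no $\beta_j$ receive independent variables and can be ignored. Put $Y_j=\sum_{v\in\beta_j}X_{vj}$.

In a linear SEM with independent errors, $Y_j=\sum_hY_{jh}$, where $Y_{jh}$ is linear in the error of $h$ and vanishes unless $R_h$ meets $\beta_j$. Suppose no reach meets every $\beta_j$. Then for each $h$ at most $m-1$ of these terms are nonzero. Applying the Cauchy–Schwarz inequality for each $h$ and summing gives

$$\operatorname{Var}\Big(\sum_jY_j\Big)\le(m-1)\sum_j\operatorname{Var}(Y_j).\tag{1}$$

Now let $p_j$ be the indicator vector of the coordinates $(v,j)$, $v\in\beta_j$. Let $\Delta$ be the matrix of the form $\sum_j\sum_{uv}(x_{uj}-x_{vj})^2$, where $uv$ ranges over the edges within $\beta_j$. Since each $\beta_j$ is connected, the $p_j$ span the kernel of $\Delta$.

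Define a symmetric matrix $D$ as follows. For each $j<l$, choose $u\in\beta_j$ and $v\in\beta_l$ that are equal or adjacent, and put 1 at position $((u,j),(v,l))$ and its transpose. For each $j$, put $1+1/m$ at one diagonal position $(v,j)$. All other entries are zero.

Then $p_j^{\mathsf T}Dp_l=1+1\{j=l\}/m$, so $D$ is positive definite on the kernel of $\Delta$. Hence $D+t\Delta$ is positive definite for large $t$, and it fits $B$. With this covariance matrix the left side of (1) is $m^2+1$, while the right side is $m^2-1$.

(c) The $m$ branch sets of the minor form a bramble of disjoint sets. The construction in (b) then gives each variable a single coordinate. ∎

## 4. NON-LINEAR STRUCTURAL EQUATION MODELS

The collapsed graph criterion, developed for independent latent variables by Forré and Mooij (2017), also survives dependent errors.

**Theorem 3:** In a well-posed SEM on $G$, if $Z$ d-separates $A$ and $C$ in the collapsed graph of $\hat G$, then $X_A$ is independent of $X_C$ given $X_Z$.

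*Proof.* Apply Lemma 1 to the collapsed graph. Let $\eta_i$ consist of the errors of all strongly connected components of $G$ that meet $U_i$. Two vertices whose components are equal, or are joined in $B$, share a latent parent in the collapsed graph. So $\eta_1$ and $\eta_2$ are independent.

Solving each component expresses $X_v$ as a function of the component's errors and outside parents. Go through $U$ in a topological order of the collapsed graph. By induction and Lemma 1, each $X_v$ with $v\in U_i$ is a function of $\eta_i$ and earlier members of $X_Z$. Applying (∗) at each member of $Z$ shows that $\eta_1$ and $\eta_2$ are independent given $X_Z$. Since $A\subseteq U_1$ and $C\subseteq U_2$, the result follows. ∎

Whole distributions behave differently. The following example is the box of Popescu and Rohrlich (1994), used for this purpose by Fritz (2012). Let $B$ be the path $a-b-c-d$, and let

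$$\varepsilon_a,\varepsilon_b,\varepsilon_d\ \text{ be independent fair bits},\qquad \varepsilon_c=\varepsilon_b+\varepsilon_a\varepsilon_d\pmod 2.\tag{2}$$

These errors are $B$-dependent, because $\varepsilon_a,\varepsilon_c,\varepsilon_d$ are also independent fair bits. But they are not generated by sources $\xi_{ab},\xi_{bc},\xi_{cd}$ on the edges, even with a further source $\xi_{da}$.

To see this, fix a typical value of $\xi_{bc}$. Then $\varepsilon_a\varepsilon_d=\phi(\xi_{ab})+\psi(\xi_{cd})$ modulo 2, almost surely, for some binary functions $\phi$ and $\psi$. So the event $\{\phi\ne\psi\}$ has probability $1/4$. For almost every $\xi_{da}$, it coincides almost surely with the rectangle $\{\varepsilon_a=1\}\times\{\varepsilon_d=1\}$ in the coordinates $(\xi_{ab},\xi_{cd})$. If neither $\phi$ nor $\psi$ is almost surely constant, both sides of this rectangle must have probability 1, which is impossible. If $\psi$ is constant then $\varepsilon_d=1$ almost surely, and if $\phi$ is constant then $\varepsilon_a=1$ almost surely. Both contradict (2).

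An **elimination forest** of $B$ is a rooted forest on $V$ in which the two ends of every edge of $B$ lie on a common **branch**, that is, on a path from a root to a leaf. The **tree-depth** $\mathrm{td}(B)$ is the least possible number of vertices on the longest branch. A source family **covers** $B$ if $B$ has an elimination forest each of whose branches is contained in a member of the family.

**Theorem 4:** Let $B$ be a graph on $V$ and $\mathcal S$ a source family.

(a) If $\mathcal S$ covers $B$, it generates every $B$-dependent distribution.

(b) If $\mathcal S$ does not cover $B$, then for every $\delta>0$ there is a $B$-dependent distribution $\mu$ on a finite product set with $\mathrm{ov}(\mu,\mathcal S)\le\delta$.

*Proof.* (a) Let $\varepsilon$ be $B$-dependent. Take a covering forest, and let $T_v$ consist of $v$ and the vertices below it. Let $\zeta_v$, $v\in V$, be independent and uniform on $[0,1]$. Working up from the leaves, use $\zeta_v$ to draw $\tilde\varepsilon_v$ from the conditional distribution of $\varepsilon_v$ given $\varepsilon_{T_v\setminus\{v\}}$, evaluated at the values already drawn.

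No edge of $B$ joins the subtrees of distinct children of $v$. So the true errors on those subtrees are jointly independent, as the constructed ones are. By induction, $\tilde\varepsilon_{T_v}$ is a function of $\zeta_{T_v}$ and has the distribution of $\varepsilon_{T_v}$. The same argument applied to the roots shows that $\tilde\varepsilon$ has the distribution of $\varepsilon$.

Each $\zeta_v$ affects only $v$ and the vertices above it. These lie on a branch, so $\zeta_v$ can be made part of a source whose set contains them.

(b) I use induction on $n=|V|$, for all families and all $\delta$ at once. Let $\mathcal S=(S_1,\dots,S_N)$.

*Two easy cases.* If some $v$ lies in no $S_i$, make $X_v$ uniform on at least $1/\delta$ values and the other variables constant. If $B$ is disconnected, some component is not covered by the restriction of $\mathcal S$ to it. Use the induction hypothesis on that component and constants elsewhere. This suffices because taking marginals cannot decrease overlap.

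Assume now that $B$ is connected and every vertex lies in some $S_i$. Then $n\ge2$. For each $v$, let

$$\mathcal S_v=(S_i\setminus\{v\}: v\in S_i).$$

This family does not cover $B-v$. If it did, placing $v$ above the roots of a covering forest would show that $\mathcal S$ covers $B$. So by induction there is a $(B-v)$-dependent distribution $\mu_v$ on a finite product set with

$$\mathrm{ov}(\mu_v,\mathcal S_v)\le 2^{-n}\delta^{2^N}.\tag{3}$$

*The distribution.* Draw independent vectors $Y^{(v)}\sim\mu_v$, one for each $v\in V$. Give vertex $u$ the list $Y_u=(Y_u^{(v)})_{v\ne u}$. The vector $Y=(Y_u)_{u\in V}$ is $B$-dependent and takes values in a finite product set $\mathcal Y$.

Let $e_y$, $y\in\mathcal Y$, be a basis of a vector space over the field with two elements. Given $Y$, draw vectors $(Z_u)_{u\in V}$ in that space uniformly subject to

$$\sum_{u\in V}Z_u=e_Y.\tag{4}$$

Let $\mu$ be the distribution of $X_u=(Y_u,Z_u)$, $u\in V$.

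For every proper subset $U$ of $V$, the $Z_u$ with $u\in U$ are independent, uniform, and independent of $Y$. Since $B$ is connected, two disjoint nonempty sets with no edge between them cannot exhaust $V$. Hence $\mu$ is $B$-dependent.

*The bound.* Now let $X=(Y,Z)$ be any vector on the same product set generated by $\mathcal S$, with distribution $\nu$. Take $X[T]$ and $W$ from Lemma 3. For each $u$, pairing each $T$ not containing $u$ with $T\cup\{u\}$ gives $\sum_{T\subseteq V}Z_u[T]=0$. If $W>0$, every $X[T]$ satisfies (4), and therefore

$$\sum_{T\subseteq V}e_{Y[T]}=\sum_{u\in V}\sum_{T\subseteq V}Z_u[T]=0 .$$

The $e_y$ are linearly independent, so the term for $T=\emptyset$ must be cancelled by another term. Thus $W>0$ implies that $Y=Y[T]$ for some nonempty $T$.

Fix a nonempty $T$ and a vertex $v\in T$. By Lemma 3(a), given $\xi'$, the coordinate $Y^{(v)}_u[T]$ depends only on sources whose sets contain both $u$ and $v$. So the conditional distribution of $Y^{(v)}[T]$ is generated by $\mathcal S_v$. Under $\mu$, the vector $Y^{(v)}$ has distribution $\mu_v$. Lemma 3(b) and (3) give

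$$\mathbb E\big[W\,1\{Y=Y[T]\}\big]\le\mathbb E\big[W\,1\{Y^{(v)}=Y^{(v)}[T]\}\big]\le2^{-n}\delta^{2^N}.$$

Summing over the nonempty sets $T$,

$$\mathrm{ov}(\mu,\nu)^{2^N}\le\mathbb EW\le\delta^{2^N}.\qquad∎$$

Sharing a function among several parties, as in (4), is a standard way to build no-signalling distributions (Barrett and Pironio, 2005). Here it forces all of $Y$ to be predictable, with non-negligible probability, from the sources of a single vertex. That vertex plays the part of the root of the forest.

The lower bound does not depend on discreteness. Code the values as integers and add small independent Gaussian noise to each coordinate. The result is $B$-dependent and has a smooth positive density. Rounding shows that its total variation distance from every generated distribution is at least $1-2\delta$.

**Corollary 1:** Every $B$-dependent distribution on $\mathbb R^V$ is a marginal of an acyclic SEM with independent errors in which every reach has at most $\mathrm{td}(B)$ members. For every $\delta>0$, some finitely supported $B$-dependent distribution has overlap at most $\delta$ with the marginal of every SEM with independent errors, cyclic or acyclic, whose reaches all have fewer than $\mathrm{td}(B)$ members.

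*Proof.* The family of all sets of at most $k$ vertices covers $B$ if and only if $k\ge\mathrm{td}(B)$. Apply Theorem 4, with one latent parent per source for the first claim, and Lemma 2(a) and (c) for the second. ∎

A path on $n$ vertices has tree-depth $\lceil\log_2(n+1)\rceil$, although by Theorem 2 latent parents of pairs suffice for Gaussian errors. Cubic expanders have tree-depth proportional to $n$. For these facts see Nešetřil and Ossona de Mendez (2012). Computing tree-depth is NP-hard (Pothen, 1988), and hence so is computing the least sufficient reach.

I now allow directed edges among the observed variables. Say that a latent variable graph $H$ **covers** the path diagram $G$ if $B$ has an elimination forest such that, for each branch $T$, the set $\mathrm{De}(T)$ is contained in a reach of $H$.

**Theorem 5:** Let $G$ be a path diagram and $H$ a latent variable graph, each cyclic or acyclic.

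(a) If $H$ covers $G$, every member of $\mathcal D(G)$ is generated by the reaches of $H$, and is a weak limit of members of $\mathcal L(H)$.

(b) If $H$ does not cover $G$, then for every $\delta>0$ there is a well-posed SEM on $G$, with finite ranges, whose distribution has overlap at most $\delta$ with every weak limit of members of $\mathcal L(H)$.

*Proof.* Let $H$ have $N$ vertices. For each vertex $h$ put

$$S_h=\{a\in V:\mathrm{De}(a)\subseteq R_h\}.$$

Then $H$ covers $G$ if and only if $\mathcal S=(S_h)$ covers $B$.

(a) By Theorem 4(a), we may take each $\varepsilon_a$ to be a function of independent sources $\xi_h$ with $a\in S_h$. If $a$ is an ancestor of $v$ in $G$ and $a\in S_h$, then $v\in R_h$. So $X_v$ is a function of the $\xi_h$ with $v\in R_h$. Now apply Lemma 2(b).

(b) By Theorem 4(b), choose a $B$-dependent distribution $\lambda$ with $\mathrm{ov}(\lambda,\mathcal S)\le\delta^{2^N}$. Let $\mu$ be the distribution of the relay model on $G$ with errors $\varepsilon\sim\lambda$ and integer codes.

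Let $X$ be any vector of such lists generated by the reaches of $H$, with distribution $\nu$. Apply Lemma 3 to the family of reaches. Write $\varepsilon_a[T]$ for the entry for $a$ in the list $X_a[T]$.

Suppose $W>0$. Then every $X[T]$ is in the support of $\mu$, so $\varepsilon_a[T]$ is also the entry for $a$ in $X_v[T]$ for every $v\in\mathrm{De}(a)$. Lemma 3(a) gives $\varepsilon_a[T]=\varepsilon_a[T\cup\{v\}]$ for all such $v$. Adding the descendants of $a$ one at a time,

$$\varepsilon_a[\emptyset]=\varepsilon_a[\mathrm{De}(a)]\quad\text{for every }a .$$

Given $\xi'$, the right side depends only on the $\xi_h$ with $\mathrm{De}(a)\subseteq R_h$. So the vector of right sides is conditionally generated by $\mathcal S$. The vector of left sides has distribution $\lambda$ under $\mu$. By Lemma 3(b),

$$\mathrm{ov}(\mu,\nu)^{2^N}\le\mathbb EW\le\mathrm{ov}(\lambda,\mathcal S)\le\delta^{2^N}.$$

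Lemma 2(a) and (c) complete the proof. ∎

Limits cannot be omitted from part (a). The chain $a\to b\to c$ covers every diagram on three vertices, yet it entails a conditional independence. Part (a) does imply that no test of $\mathcal L(H)$ with an open rejection region has power above its size against any member of $\mathcal D(G)$, at any sample size.

Since $\mathcal L(\hat G)\subseteq\mathcal D(G)$, taking $H=\hat G$ gives the following.

**Corollary 2:** $\mathcal D(G)$ and $\mathcal L(\hat G)$ have the same weak closure if and only if $B$ has an elimination forest each of whose branches lies in $\mathrm{De}(Q)$ for some clique $Q$ of $B$.

For example, let $B$ be the path $a-b-c-d$. Every elimination forest has a branch containing $\{a,b,c\}$ or $\{b,c,d\}$. If the only directed edges are $b\rightleftarrows c$, the forest with branches $\{c,b,a\}$ and $\{c,d\}$ satisfies the condition. If they are instead $a\rightleftarrows d$, the condition fails, although every pair of variables has a common ancestor in $\hat G$.

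One can also ask whether any latent variable graph reproduces $G$ while still accounting for its marginal independencies. Call $u$ and $v$ **linked** if some ancestor of $u$ is equal, or adjacent in $B$, to some ancestor of $v$. Unlinked variables are independent throughout $\mathcal D(G)$.

**Corollary 3:** There is an $H$ with $\mathcal D(G)\subseteq\mathcal L(H)$ in which no unlinked pair has a common ancestor if and only if every nonempty connected set in $B$ has a member linked to all its other members. The condition can be decided in polynomial time.

*Proof.* Such an $H$ covers $G$ by Theorem 5(b), so each branch of a covering forest is pairwise linked. Let $v$ be a member of least depth of a connected set. An edge of $B$ that leaves the subtree of $v$ ends above $v$, so the whole set lies in that subtree. Hence $v$ is linked to all the other members.

Conversely, choose such a member as the root of each component of $B$, delete it, and repeat within the remaining components. Each branch $T$ of the resulting forest is pairwise linked, and hence so is $\mathrm{De}(T)$. Let $H$ have one latent parent for each set $\mathrm{De}(T)$ and no other edges. Every real distribution generated by the reaches of this $H$ lies in $\mathcal L(H)$, so Theorem 5(a) gives the inclusion.

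The same procedure decides the condition. It either finishes, or stops at a connected set that violates the condition. ∎

An **intervention** replaces the equations of some observed variables, possibly none, by constants. When all interventions must be reproduced exactly, the directed edges no longer help.

**Theorem 6:** For a path diagram $G$, cyclic or acyclic, the following are equivalent.

1. $B$ has no induced path or cycle on four vertices.
2. For every well-posed SEM on $G$, some well-posed SEM on $\hat G$ has the same distribution over $V$ under every intervention.

If (1) fails, there is a counterexample to (2) with binary variables.

*Proof.* Under (1), every connected induced subgraph has a vertex adjacent to all its other vertices (Wolk, 1965). Choosing these vertices as roots gives an elimination forest whose branches are cliques. By Theorem 4(a), the errors can be written as functions of the latent variables of $\hat G$. Substituting these functions in the equations gives (2).

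If (1) fails, let $a-b-c-d$ run along an induced path or cycle. Give these vertices the errors in equation (2), let all other errors be 0, and put $X_v=\varepsilon_v$. Suppose a well-posed SEM on $\hat G$ agrees with this model under all interventions.

Let $x^*$ be 1 on $\{a,b,c,d\}$ and 0 elsewhere. Let $I_v$ indicate that the equation for $v$ in the latent variable model returns 1 when its observed parents are set to $x^*$. Take $U\subseteq\{a,b,c,d\}$ and intervene to set $V\setminus U$ to $x^*$. By uniqueness of solutions, $X_U=x_U^*$ exactly when $I_v=1$ for all $v\in U$. Hence

$$\mathbb E\prod_{v\in U}I_v=\mathbb E\prod_{v\in U}\varepsilon_v\quad\text{for every }U\subseteq\{a,b,c,d\}.$$

So $(I_a,I_b,I_c,I_d)$ has the distribution in equation (2).

Each $I_v$ depends only on the error and the latent parents of $v$. Every clique of $B$ meets $\{a,b,c,d\}$ within one of the pairs $ab,bc,cd,da$. So that distribution is generated by sources on these four pairs, which was shown above to be impossible. ∎

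## 5. CONCLUSION

The separation criteria for feedback models carry over from latent variables to dependent errors, but the sets of distributions can be very different. A sparse error graph need not have an explanation by common causes of small reach. The reach required is the tree-depth in general, and the tree-width plus one for covariance matrices of vector-valued variables.

Several questions remain. With directed edges among the observed variables, Corollary 2 compares weak closures and Theorem 6 compares all interventions. When is $\mathcal D(G)=\mathcal L(\hat G)$ exactly? What replaces tree-depth when the variables are binary? Is tree-width plus one also the exact answer for scalar linear models? Does Theorem 4(b) still hold if the sources are quantum states? Finally, Theorem 5 concerns one direction of inclusion. Is there a graphical criterion for the other, which would say which latent variable models can be imitated by the dependent errors of a given diagram?
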